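\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\tb}{\bm{\theta}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Dt}{\widetilde{\mathbf{D}}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Jt}{\widetilde{\mathbf{J}}_u}
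\newcommand{\bc}{\mathrm{bc}}
\newcommand{\inn}{\mathrm{int}}

\title{Pencil Regularity and Singular Value Decay\\
for Random Projection-based PINNs:\\ An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two theoretical results of Fabiani, Kavousanakis, Siettos and Kevrekidis on stability analysis with physics-informed random projection neural networks (PI-RPNNs). The first says that the pencil of the discretized eigenvalue problem is almost surely regular. We obtain its difficult case, that of general linear boundary conditions, by expanding one determinant in two ways. The original hypothesis asks that the outer products of the feature vectors span all symmetric matrices. Our argument needs only the identity matrix to lie in this span, which a single limit verifies for the logistic, hyperbolic tangent and Gaussian activations. The second result is the exponential decay of the singular values of the collocation matrix. We derive it from Taylor's formula and one scalar variance estimate, without a spectral expansion of the kernel. The same proof covers intervals, spheres and all other compact domains.
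\end{abstract}

\noindent{\footnotesize $\cdot$ Random projection neural networks $\cdot$ Matrix pencils $\cdot$ Singular value decay $\cdot$ Stability analysis \quad --- \quad $\cdot$ 15A22 $\cdot$ 65F15 $\cdot$ 65N35}
\medskip\hrule

\section{Introduction}

Physics-informed neural networks~\cite{raissi} approximate the solution of a partial differential equation (PDE) by making its residual small at a set of collocation points. If the hidden layer is drawn at random and then frozen~\cite{huang,rahimi}, the approximation is linear in the remaining weights, and the tools of numerical linear algebra become available. Such physics-informed random projection neural networks (PI-RPNNs) were combined with continuation in Fabiani et al.\ (2021)~\cite{fabiani2021} to compute bifurcation diagrams.

Fabiani, Kavousanakis, Siettos and Kevrekidis (2026)~\cite{source} extended this approach to linear stability, and supported it with two results. Their Proposition~1 states that the pencil formed by the reconstructed Jacobian and the selector of interior points is almost surely regular, so that its eigenvalues are well defined. Their Proposition~2 states that the singular values of the collocation matrix decay rapidly for analytic features, which accounts for the spurious eigenvalues seen in computations. Here we prove both results, in all their cases, by shorter arguments.

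Regularity is easy when there are at least as many neurons as points, or when the boundary conditions (BCs) are of Dirichlet type. In these cases, and in the reduction to the boundary block of the Jacobian, we follow Ref.~\cite{source}. The work lies in general linear BCs with fewer neurons than points. There, Ref.~\cite{source} introduces a bordered Gram determinant, shows that it is quadratic in each column, extends a vanishing identity from feature vectors to arbitrary vectors by induction, and contradicts it with a test matrix. Its spanning hypothesis is then checked for three activations separately, through poles of rational functions and independence of exponentials. We instead show that a linear combination of boundary determinants equals a binomial coefficient (Eq.~\eqref{eq:identity}), so that one of them is nonzero. This requires only a decomposition of the identity matrix, and the three verifications reduce to a few lines (Lemma~\ref{lem:saturating}).

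The device behind our identity is standard: a determinant is affine along each rank-one direction. It underlies the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015)~\cite{mss}. Weighting subsets of columns by their Gram determinants is the volume sampling of Deshpande et al.\ (2006)~\cite{drvw}, and determinantal averages of minors of projections were studied by Kassel and L\'evy~\cite{kl}. We apply these ideas, with weights of either sign, to the boundary block.

For the singular values, the proof in Ref.~\cite{source} passes through the Mercer expansion of the expected kernel. It uses the eigenvalue bound of Little and Reade (1984)~\cite{lr}, truncation estimates for Gram matrices, concentration of covariance operators, and a union bound over the spectral index. We apply polynomial approximation directly to the columns of the matrix. This principle is not new. It is how Ref.~\cite{lr} treats kernels, and Ref.~\cite{source} uses local Taylor polynomials of the kernel on the sphere; see also Linghu and Wang~\cite{lw} for analytic residual kernels. Closest to our argument, Ming and Yu~\cite{my1,my2} bound the singular values of collocation matrices with Fourier and $\tanh$ features by approximating all columns in one low-dimensional space, and they deduce lower bounds on condition numbers. The statement of Ref.~\cite{source} concerns ratios of singular values, with constants independent of both matrix dimensions. We obtain it by observing that the decay estimate also bounds the largest singular value from below, in terms of the mean square of the entries (Eq.~\eqref{eq:selfbound}).

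Section~\ref{sec:prelim} recalls the networks and three standard facts. Section~\ref{sec:methods} sets up the problem and states the two propositions. Section~\ref{sec:cases} checks the spanning condition for common activations, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:pencil} and~\ref{app:decay} contain the complete proofs.

\subsection*{Notation}
There are $N$ neurons and $M$ collocation points, of which the last $m$ lie on the boundary ($m=M_{\bc}$ in Ref.~\cite{source}). We write $\Xb^\dagger$ for the exact Moore--Penrose pseudoinverse, so that $\Xb\Xb^\dagger$ is the orthogonal projector onto the range of $\Xb$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\bm e_p$ is the $p$-th coordinate vector.

\section{Preliminaries on Random Projection Neural Networks}
\label{sec:prelim}

A random projection neural network is a linear combination $\sum_{j=1}^N w_j\psi_j$ of features
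\[
\psi_j(\xb)=\psi(\xb;\tb_j)=\psi(\bm\alpha_j\cdot\xb+\beta_j),
\qquad \tb_j=(\bm\alpha_j,\beta_j)\in\R^{d+1},
\]
where $\psi:\R\to\R$ is the activation and the parameters $\tb_j$ are random. Given points $\xb_1,\dots,\xb_M\in\R^d$, the feature vector and the collocation matrix are
\begin{equation}
\zb(\tb)=\bigl(\psi(\xb_p;\tb)\bigr)_{p=1}^M,
\qquad
\Ps=[\zb(\tb_1)\ \cdots\ \zb(\tb_N)]\in\R^{M\times N}.
\end{equation}
The singular values of $\Ps$ are denoted by $\sigma_1\ge\sigma_2\ge\cdots$.

\subsection{Theoretical tools}
We use the following standard facts.
\begin{enumerate}
\item[(F1)] A real-analytic function on a connected open subset of $\R^n$ either vanishes identically or has a zero set of Lebesgue measure zero~\cite{mityagin}. In particular, a linear relation among real-analytic functions on $\R^n$ that holds on a nonempty open set holds everywhere.
\item[(F2)] Sylvester's identity: $\det(\Ib+\Xb\mathbf Y)=\det(\Ib+\mathbf Y\Xb)$ whenever both products are defined.
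\item[(F3)] If a real or complex matrix $\mathbf Y$ has rank less than $i$, then $\sigma_i\le\|\Ps-\mathbf Y\|_F$.
\end{enumerate}

\section{Methods}
\label{sec:methods}

\subsection{Problem setting}
Let $1\le m<M$. Collocating a stationary PDE and its BCs gives $M$ residuals in the $N$ weights $w_j$. Let $\mathbf J_w\in\R^{M\times N}$ be their Jacobian at the computed solution. As in Ref.~\cite{source}, the derivative of the boundary operator with respect to the nodal values is represented by an $m\times M$ matrix. We denote it by $\Db=(\Db_\inn\ \ \Db_\bc)$ at the idealized discrete solution and by $\Dt=(\Dt_\inn\ \ \Dt_\bc)$ at the computed one, where the second blocks are $m\times m$. By the chain rule, the last $m$ rows of $\mathbf J_w$ are $\Dt\Ps$. The other rows play no role below and may depend on the parameters in any way.

The eigenvalue problem is $\Jt\bm\phi=\lambda\Bb\bm\phi$, with
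\begin{equation}
\Jt=\mathbf J_w\Ps^\dagger,\qquad \Bb=\operatorname{diag}(\Ib_{M-m},\mathbf 0_m).
\end{equation}
Put $\Pb=\Ps\Ps^\dagger$, and let $\Eb\in\R^{M\times m}$ consist of the last $m$ columns of $\Ib_M$. The lower-right $m\times m$ block of $\Jt$ is then $\Dt\Pb\Eb$.

\subsection{Almost sure regularity of the pencil}

\begin{definition}
The pencil $(\Jt,\Bb)$ is \emph{regular} if $\det(\Jt-\lambda\Bb)$ is a nonzero polynomial in $\lambda$.
\end{definition}

\begin{proposition}[Almost sure regularity]
\label{prop:pencil}
Suppose that:
\begin{enumerate}
\item the collocation points are distinct, and the $\tb_j$ are independent, with Lebesgue densities on a connected open set $\mathcal H\subset\R^{d+1}$;
\item $\psi$ is real analytic and is not a polynomial;
\item $\Db_\bc$ is invertible;
\item $\|\Db_\bc^{-1}(\Dt_\bc-\Db_\bc)\|<1$ for all values of the parameters.
\end{enumerate}
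Random points are allowed, with all hypotheses understood conditionally on them. Then $(\Jt,\Bb)$ is almost surely regular in each of the following cases:
\begin{enumerate}
\item[(a)] $N\ge M$;
\item[(b)] $m\le N<M$, and the BCs involve only boundary values, so that $\Dt_\inn=\mathbf 0$;
\item[(c)] $m\le N<M$, the BCs are linear, so that $\Dt=\Db$ is a fixed matrix, and
\begin{equation}
\Ib_M\in\mathcal W:=\operatorname{span}\{\zb(\tb)\zb(\tb)^\top:\tb\in\mathcal H\}.
\label{eq:span}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}[Sketch of the proof]
It suffices to show that $\Dt\Pb\Eb$ is invertible. Cases (a) and (b) follow from the generic rank of $\Ps$. In case (c), normalize $\Db_\bc=\Ib_m$ and consider the coefficient of $t^N$ in $\det(\Ib-\Eb\Db+t\mathbf G)$. For $\mathbf G=\Ps\Ps^\top$ it is $\det(\Ps^\top\Ps)\det(\Db\Pb\Eb)$, and for $\mathbf G=\Ib$ it is $\binom{M-m}{N-m}$. By Eq.~\eqref{eq:span}, the second number is a linear combination of values of the first expression, which therefore cannot vanish identically. See Appendix~\ref{app:pencil}.
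\end{proof}

This contains Proposition~1 of Ref.~\cite{source}. That statement requires $N>m$ in (b) and (c), and in (c) it requires $\mathcal W$ to contain every symmetric matrix. Its Assumption~4 is the one above, with $\Dt-\Db$ written as a Taylor expansion in the error of the computed solution.

\subsection{Ill-conditioning of the collocation matrix}

For a compact set $\Omega\subset\R^d$, let $s=d-1$ if $\Omega$ is the sphere $\mathbb S^{d-1}$ with $d\ge2$, and let $s=d$ otherwise.

\begin{proposition}[Singular value decay]
\label{prop:decay}
Let the points $\xb_p$ be i.i.d.\ with law $\mu$ on $\Omega$, and let the parameters $\tb_j$ be i.i.d.\ and independent of the points. Suppose that $|\psi(\xb;\tb)|\le1$ on $\Omega$, and that almost every feature extends holomorphically to a fixed open set $U\subset\C^d$ containing $\Omega$, with modulus at most $A$. Let $\lambda_1>0$ be the largest eigenvalue of the integral operator on $L^2(\mu)$ with kernel $k(\xb,\bm y)=\Ex_{\tb}[\psi(\xb;\tb)\psi(\bm y;\tb)]$.

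There are constants $R_0=R_0(\Omega,U)>1$ and $C=C(\Omega,U,A,\lambda_1)$ such that the following hold for every $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] \emph{Asymptotic regime.} If $\sqrt{3/(M\delta)}\le\lambda_1/2$, then with probability at least $1-\delta$ in the points, and almost surely in the parameters,
\[
\lim_{N\to\infty}\frac{\sigma_i}{\sigma_1}\le CR_0^{-i^{1/s}}
\qquad\text{for all }1\le i\le M.
\]
\item[(ii)] \emph{Finite samples.} If $\sqrt{3/(M\delta)}+\sqrt{3/(N\delta)}\le\lambda_1/2$, then with probability at least $1-\delta$,
\[
\frac{\sigma_i}{\sigma_1}\le CR_0^{-i^{1/s}}
\qquad\text{for all }1\le i\le\min(M,N).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Sketch of the proof]
Replacing the features by piecewise Taylor polynomials bounds every $\sigma_i$ from above, deterministically. These bounds are summable, so $\sigma_1$ is of order $\sqrt{MN}$ as soon as $\|\Ps\|_F$ is. Chebyshev's inequality provides the latter. See Appendix~\ref{app:decay}.
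\end{proof}

On an interval, Proposition~2 of Ref.~\cite{source} asserts the bounds $C_\delta R^{-i/2}$ in (i) and $C_{1,\delta}R^{-i/2}+C_{2,\delta}R^{-i/4}$ in (ii), for some $R_0>1$ and all $1<R<R_0$. On spheres it asserts the same with $i^{1/(d-1)}$ in place of $i$. All of these follow from Proposition~\ref{prop:decay}. Remarks~\ref{rem:rate} and~\ref{rem:kernel} discuss the constants.

\section{Verification of the Spanning Condition: the Case Studies}
\label{sec:cases}

Let the points be distinct and let $\psi$ be real analytic. Choose $\bm v\in\R^d$ outside the finitely many hyperplanes $(\xb_p-\xb_q)^\perp$, $p\ne q$, so that the numbers $\xi_p=\bm v\cdot\xb_p$ are distinct. By (F1), a linear functional that annihilates $\mathcal W$ annihilates $\zb(\tb)\zb(\tb)^\top$ for every $\tb\in\R^{d+1}$. Hence $\mathcal W$ contains all these matrices and, being closed, their limits.

\subsection{Case study 1: sigmoidal and Gaussian activations}
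We use the limit of large slopes, as in Cybenko's proof of universal approximation~\cite{cybenko}.

\begin{lemma}
\label{lem:saturating}
Eq.~\eqref{eq:span} holds for every nonconstant real-analytic activation with finite limits at $\pm\infty$. In particular, it holds for $1/(1+e^{-x})$, $\tanh x$ and $e^{-x^2}$.
\end{lemma}

\begin{proof}
Fix $p$, and take $\tb=(a\bm v,\,b-a\xi_p)$. The $q$-th entry of $\zb(\tb)$ is $\psi(a(\xi_q-\xi_p)+b)$. As $a\to+\infty$, we get $\zb(\tb)\to\bm u+\psi(b)\bm e_p$, where $\bm u$ does not depend on $b$. Thus the quadratic polynomial $y\mapsto(\bm u+y\bm e_p)(\bm u+y\bm e_p)^\top$ takes values in $\mathcal W$ for all $y$ in an interval. Its leading coefficient $\bm e_p\bm e_p^\top$ therefore lies in $\mathcal W$. Summing over $p$ gives $\Ib_M\in\mathcal W$.
\end{proof}

\subsection{Case study 2: Fourier features}
Let $\psi=\cos$. Adding the outer products for $\tb=(a\bm v,0)$ and $\tb=(a\bm v,-\pi/2)$ shows that $[\cos(a(\xi_p-\xi_q))]_{p,q}\in\mathcal W$. The average of this matrix over $a\in[0,T]$ tends to $\Ib_M$ as $T\to\infty$, so Eq.~\eqref{eq:span} holds.

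On a uniform one-dimensional grid in its natural order, each $\zb\zb^\top$ is the sum of a symmetric Toeplitz matrix and a Hankel matrix. Hence $\dim\mathcal W\le3M-1<M(M+1)/2$ for $M\ge5$. The hypothesis of Ref.~\cite{source} fails in this example, while Proposition~\ref{prop:pencil}(c) applies.

\section{Conclusion}
\label{sec:conclusion}
Almost sure regularity of the PI-RPNN pencil follows from one determinant identity, and the decay of the singular values follows from a deterministic approximation bound and one variance estimate. These arguments also reach cases outside the original statements, namely Fourier features on uniform grids with general linear BCs, and singular value decay on domains such as the square. As in Ref.~\cite{source}, the regularity result concerns the exact pseudoinverse, and we make no claim about its truncations.

\appendix

\section{Proof of Proposition~\ref{prop:pencil}}
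\label{app:pencil}

Fix the collocation points. The parameters have a joint density on the connected open set $\mathcal H^N$. By (F1), a polynomial in the entries of $\Ps$ is therefore almost surely nonzero as soon as it is nonzero for one choice of parameters in $\mathcal H^N$.

The first lemma serves only cases (a) and (b). It is classical (see Refs.~\cite{pinkus,source}), and we include the usual proof.

\begin{lemma}[Generic rank]
\label{lem:rank}
Any $n\le\min(M,N)$ rows of $\Ps$ are almost surely linearly independent.
\end{lemma}

\begin{proof}
Suppose that $\bm c^\top\zb(\tb)=0$ on $\mathcal H$. With $\xi_p$ as in Section~\ref{sec:cases}, (F1) gives $\sum_pc_p\psi(a\xi_p+b)=0$ for all real $a,b$. Taking $\nu$ derivatives in $a$ at $a=0$ gives $\psi^{(\nu)}(b)\sum_pc_p\xi_p^\nu=0$. No derivative of $\psi$ vanishes identically, so $\bm c=\bm 0$ by Vandermonde's determinant. The feature vectors thus span $\R^M$. Hence the minor formed by the given rows and the first $n$ columns is nonzero for some parameters, and so almost surely.
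\end{proof}

The second lemma is pure linear algebra and settles case (c).

\begin{lemma}[A determinant identity]
\label{lem:identity}
Let $\Db_\bc=\Ib_m$ and $m\le N\le M$. Then
\[
F(\Xb)=\det(\Xb^\top\Xb)\,\det(\Db\Xb\Xb^\dagger\Eb)
\]
is a polynomial in the entries of $\Xb\in\R^{M\times N}$. Moreover, if $\Ib_M=\sum_\ell\gamma_\ell\zb_\ell\zb_\ell^\top$ is a finite sum with real weights, and $\Zb_S$ is the matrix with columns $\zb_\ell$, $\ell\in S$, then
\begin{equation}
\sum_{|S|=N}F(\Zb_S)\prod_{\ell\in S}\gamma_\ell=\binom{M-m}{N-m}.
\label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
For $t>0$ put $\Hb_t=\Ib+t\Xb\Xb^\top$. By (F2) and $\Db\Eb=\Ib_m$,
\[
t^{-N}\det(\Hb_t-\Eb\Db)
=\det\bigl(t^{-1}\Ib_N+\Xb^\top\Xb\bigr)\,
\det\bigl(\Db(\Ib-\Hb_t^{-1})\Eb\bigr).
\]
Diagonalizing $\Xb\Xb^\top$ shows that $\Ib-\Hb_t^{-1}\to\Xb\Xb^\dagger$ as $t\to\infty$, so the right-hand side tends to $F(\Xb)$. Thus $F(\Xb)$ is the coefficient of $t^N$ in $\det(\Ib-\Eb\Db+t\Xb\Xb^\top)$, and it is a polynomial in $\Xb$.

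Next, each $\zb_\ell\zb_\ell^\top$ has rank at most one, so the following determinant is affine in each variable $y_\ell$:
\[
\det\Bigl(\Ib-\Eb\Db+\sum_\ell y_\ell\zb_\ell\zb_\ell^\top\Bigr)=\sum_Sc_S\prod_{\ell\in S}y_\ell .
\]
For $|S|=N$, setting $y_\ell=t$ on $S$ and $y_\ell=0$ elsewhere shows that $c_S=F(\Zb_S)$. Setting $y_\ell=t\gamma_\ell$ instead turns the left-hand side into
\[
\det\begin{pmatrix}(1+t)\Ib_{M-m}&\mathbf 0\\-\Db_\inn&t\,\Ib_m\end{pmatrix}=t^m(1+t)^{M-m}.
\]
Comparing the coefficients of $t^N$ gives Eq.~\eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pencil}]
The coefficient of $\lambda^{M-m}$ in $\det(\Jt-\lambda\Bb)$ is $\pm\det(\Dt\Pb\Eb)$, so it suffices to show that $\Dt\Pb\Eb$ is almost surely invertible. By Assumptions~3--4 and the Neumann series, $\Dt_\bc$ is invertible.

\medskip\noindent\textbf{Case (a).}
By Lemma~\ref{lem:rank}, almost surely $\Pb=\Ib_M$, and then $\Dt\Pb\Eb=\Dt_\bc$.

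\medskip\noindent\textbf{Case (b).}
By Lemma~\ref{lem:rank}, the matrix $\Ps^\top\Pb\Eb=\Ps^\top\Eb$ almost surely has rank $m$, and hence so does $\Pb\Eb$. Then $\Dt\Pb\Eb=\Dt_\bc(\Pb\Eb)^\top(\Pb\Eb)$ is invertible.

\medskip\noindent\textbf{Case (c).}
Replacing $\Db$ by $\Db_\bc^{-1}\Db$ does not affect the invertibility of $\Db\Pb\Eb$, so assume $\Db_\bc=\Ib_m$. By Eq.~\eqref{eq:span}, Lemma~\ref{lem:identity} applies with feature vectors $\zb_\ell\in\zb(\mathcal H)$. The binomial coefficient is positive, so some $F(\Zb_S)$ is nonzero. The polynomial $F(\Ps)=\det(\Ps^\top\Ps)\det(\Db\Pb\Eb)$ is thus nonzero for one choice of parameters, and hence almost surely.
\end{proof}

\section{Proof of Proposition~\ref{prop:decay}}
\label{app:decay}

Let $Y=\|\Ps\|_F^2/(MN)$ be the mean square of the entries of $\Ps$.

\begin{lemma}[A deterministic bound]
\label{lem:taylor}
There are $R_0>1$ and $\Gamma<\infty$, depending only on $\Omega$ and $U$, with the following property. For any points in $\Omega$, and any features that are holomorphic and bounded by $A$ on $U$,
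\begin{equation}
\frac{\sigma_i}{\sigma_1}\le\frac{16A^2\Gamma}{Y}\,R_0^{-i^{1/s}}
\qquad\text{for all $i$, provided that }Y>0.
\label{eq:ratio}
\end{equation}
\end{lemma}

\begin{proof}
Choose $r>0$ so that $U$ contains every complex Euclidean ball of radius $3r$ centered in $\Omega$. Partition $\Omega$ into finitely many cells, say $L$, each lying within distance $r$ of a center $\bm c\in\Omega$. For $\xb$ in such a cell, apply Cauchy's estimate to $\zeta\mapsto\psi_j(\bm c+\zeta(\xb-\bm c))$ on $|\zeta|\le2$. It shows that the homogeneous term of degree $\nu$ in the Taylor series of $\psi_j$ about $\bm c$ has modulus at most $A2^{-\nu}$ at $\xb$. Keeping only the terms of degree less than $n$ therefore changes each entry of $\Ps$ by at most $2A\,2^{-n}$.

Polynomials of degree less than $n$, restricted to $\Omega$, form a space of dimension at most $2n^s$. Indeed, there are at most $n^d$ monomials, and on the sphere the relation $x_d^2=1-x_1^2-\dots-x_{d-1}^2$ leaves at most $2n^{d-1}$. The modified matrix thus has rank at most $2Ln^s$. Let $n\ge0$ be the largest integer strictly below $(i/(2L))^{1/s}$. The rank is then less than $i$, and (F3) gives
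\begin{equation}
\sigma_i\le2A\,2^{-n}\sqrt{MN}\le4A\sqrt{MN}\,R_0^{-i^{1/s}},
\qquad R_0=2^{(2L)^{-1/s}}.
\label{eq:upper}
\end{equation}
With $\Gamma=\sum_{i\ge1}R_0^{-i^{1/s}}<\infty$, the same estimate yields
\begin{equation}
MN\,Y=\sum_i\sigma_i^2\le\sigma_1\sum_i\sigma_i\le4A\Gamma\sqrt{MN}\,\sigma_1 .
\label{eq:selfbound}
\end{equation}
Eqs.~\eqref{eq:upper} and~\eqref{eq:selfbound} together give Eq.~\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Take $C=32A^2\Gamma/\lambda_1$. If $\varphi$ is a unit eigenfunction for $\lambda_1$, then by Cauchy--Schwarz
\[
\lambda_1=\Ex\langle\psi_1,\varphi\rangle_{L^2(\mu)}^2\le\Ex\|\psi_1\|_{L^2(\mu)}^2=\Ex Y .
\]

\noindent\emph{(ii) Finite samples.}
The variable $Y$ is the average of the $MN$ terms $\psi(\xb_p;\tb_j)^2\in[0,1]$. Two terms are independent unless they share a row or a column, and every covariance is at most $1/4$. Hence $\operatorname{Var}Y\le\frac14(\frac1M+\frac1N)$. Chebyshev's inequality and the squared sample-size condition give
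\[
\mathbb P\Bigl(Y<\frac{\lambda_1}{2}\Bigr)\le\frac1{\lambda_1^2}\Bigl(\frac1M+\frac1N\Bigr)\le\frac{\delta}{12}.
\]
Outside this event, Eq.~\eqref{eq:ratio} gives the claim for all $i$ at once.

\medskip\noindent\emph{(i) Asymptotic regime.}
For fixed points, the strong law of large numbers gives, almost surely,
\[
\frac{\Ps\Ps^\top}{MN}\longrightarrow\Kb=\frac1M\bigl[k(\xb_p,\xb_q)\bigr]_{p,q},
\qquad Y\longrightarrow\operatorname{tr}\Kb .
\]
The trace is an average of $M$ independent variables in $[0,1]$ with mean $\Ex Y\ge\lambda_1$. As above, $\mathbb P(\operatorname{tr}\Kb<\lambda_1/2)\le1/(M\lambda_1^2)\le\delta/12$. Outside this event $\Kb\ne\mathbf 0$, so the ratios $\sigma_i/\sigma_1$ converge by continuity of eigenvalues. Letting $N\to\infty$ in Eq.~\eqref{eq:ratio} finishes the proof.
\end{proof}

\begin{remark}[The rate on an interval]
\label{rem:rate}
Let $\Omega=[-1,1]$, and suppose that $U$ contains the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. By Bernstein's theorem~\cite[Theorem~8.2]{trefethen}, a function holomorphic and bounded by $A$ there is within $2A\rho^{-n}/(\rho-1)$ of a polynomial of degree at most $n$, uniformly on $\Omega$. Using these polynomials in Lemma~\ref{lem:taylor} gives $\sigma_{n+2}\le2A\sqrt{MN}\rho^{-n}/(\rho-1)$. So one may take $R_0=\rho$, after changing $C$. For finite samples, the proof in Ref.~\cite{source} gives $R^{-i/4}$ with $R<\rho$, in place of $\rho^{-i}$.
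\end{remark}

\begin{remark}[Constants in terms of the kernel]
\label{rem:kernel}
Ref.~\cite{source} expresses its constants through the kernel and $\delta$. Here too, $A$ can be exchanged for $\delta$ and $\kappa=\sup_{\bm\zeta\in U}\Ex|\psi(\bm\zeta;\tb)|^2$, the diagonal bound of the Hermitian continuation of $k$. Let $a_j$ be the supremum of $|\psi_j|$ over the $L$ balls of radius $2r$ about the centers. The Taylor estimate is made column by column, so Lemma~\ref{lem:taylor} holds with $N^{-1}\sum_ja_j^2$ in place of $A^2$. By the mean value inequality on balls of radius $r$, the number $a_j^2$ is at most $9^d$ times the sum of the averages of $|\psi_j|^2$ over the $L$ balls of radius $3r$. Hence $\Ex a_j^2\le9^dL\kappa$. In (ii), Markov's inequality gives $N^{-1}\sum_ja_j^2\le2\cdot9^dL\kappa/\delta$ outside an event of probability at most $\delta/2$, and $\delta/2+\delta/12<\delta$. In (i), this average converges almost surely to $\Ex a_1^2$.
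\end{remark}

\end{document}
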